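# Sharp Guarantees for Sampled Nonlinear TD Learning with Networks of Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Brandfonbrener and Bruna showed that the expected, continuous-time dynamics of TD(0), run on a homogeneous network with a linear skip connection, come within a factor $2/(1-\gamma)$ of the best linear approximation along a sequence of times. We prove a stronger guarantee for the algorithm itself, run on one Markov trajectory without projection, at any width and from any initialization. Almost surely, its long-run root-mean-square error is within a factor $1/\sqrt{1-\gamma^2}$ of the best linear approximation. This factor cannot be improved even for linear TD. The result covers general state spaces, biases, and non-homogeneous activations such as GELU and tanh. For homogeneous networks of depth $L$, we bound the expected excess squared error after $T$ samples by $\tilde O(T^{-1/L})$. Finally, a divergent example shows that no constant step size achieves a better exponent.

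## 1 Introduction

Temporal difference (TD) learning with a nonlinear approximator can diverge, even on-policy (Tsitsiklis & Van Roy, 1997). Most guarantees for neural networks therefore take the network very wide or modify the algorithm. An exception is the work of Brandfonbrener & Bruna (2020), who use homogeneity to control networks of any width from any initialization.

Their result concerns an ODE, and they leave finite-sample analysis open. The standard ODE method does not close this gap, since it needs bounded iterates and their argument allows the parameters to grow without bound. As the parameters of a deep network grow, so do its gradients, and a step size that was safe becomes unstable. We show that this growth can be controlled on every trajectory, and we determine its cost. Our contributions are as follows.

1. We prove an almost sure guarantee for sampled TD(0). It replaces the liminf by a limsup of mean-square averages and lowers the factor $2/(1-\gamma)$ to the optimal $1/\sqrt{1-\gamma^2}$. It holds for standard feedforward networks whether or not they are homogeneous.
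2. For homogeneous networks of depth $L$, including ReLU networks with biases, we prove a finite-sample bound with the same factor and excess squared error $\tilde O(T^{-1/L})$.
3. We construct examples showing that the exponent $1/L$ and the step-size threshold $T^{-(L-1)/L}$ are sharp for constant step sizes.

## 2 Setup

### 2.1 The sampled algorithm and its ODE

Let $(\mathcal S,P,r,\gamma)$ be a Markov reward process (MRP) on a measurable state space, with $|r(s,s')|\le1$ and $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. The true value function satisfies $V^*=R+\gamma PV^*$ and $|V^*|\le H$, where $R$ is the expected reward.

We write $\mu$ for the stationary distribution and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. The MRP has *mixing time* $t_{\rm mix}\in\mathbb N$ if
$$\sup_s\|P^t(\cdot|s)-\mu\|_{TV}\le 2^{-\lfloor t/t_{\rm mix}\rfloor}\quad\text{for all }t.$$
Every finite, irreducible, aperiodic chain has a mixing time.

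Given a trajectory $s_0,s_1,\dots$ with rewards $r_t=r(s_t,s_{t+1})$, TD(0) updates $\theta_t\in\mathbb R^d$ by
$$\theta_{t+1}=\theta_t+\alpha_t\delta_t\nabla V_{\theta_t}(s_t),\qquad \delta_t=r_t+\gamma V_{\theta_t}(s_{t+1})-V_{\theta_t}(s_t).\tag{1}$$
At a kink, $\nabla V$ denotes the output of backpropagation. All maps are measurable, $\theta_0$ is fixed, and the law of $s_0$ is arbitrary. We write $V_t=V_{\theta_t}$ and $\tau_n=\sum_{t<n}\alpha_t$. For finite $\mathcal S$, the associated ODE is
$$\dot\theta=\mathbb E_{s\sim\mu,\,s'\sim P(\cdot|s)}\big[(r(s,s')+\gamma V_\theta(s')-V_\theta(s))\nabla V_\theta(s)\big].\tag{2}$$

### 2.2 Known bounds for linear and homogeneous approximators

Let $\Pi_\Phi$ be the $L^2(\mu)$ projection onto the span of features $\Phi$. Linear TD converges to a function whose error is at most $\|V^*-\Pi_\Phi V^*\|_\mu/\sqrt{1-\gamma^2}$ (Tsitsiklis & Van Roy, 1997; 1999).

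For $V_\theta=\Phi\theta_1+g(\theta_2)$ with $g$ homogeneous, Brandfonbrener & Bruna (2020, Theorem 2 and Corollary 1) prove that solutions of (2) satisfy, with $u=\Pi_\Phi V^*$,
$$\liminf_{t\to\infty}\|V_\theta-u\|_\mu\le\frac{\|(I-\gamma P)(V^*-u)\|_\mu}{1-\gamma},\qquad \liminf_{t\to\infty}\|V_\theta-V^*\|_\mu\le\frac{2\|V^*-u\|_\mu}{1-\gamma}.\tag{3}$$
Their Theorem 1 is the first bound with no linear part and $u=0$.

### 2.3 An example where TD does not move

The following example shows what factor one can hope for. On $\{0,\dots,n-1\}$, move from $s$ to $s-1\bmod n$ with probability $1-\eta$, and to a uniform state otherwise. The reward is $1$ on leaving state $0$ and zero elsewhere. Use the single feature $\phi(s)=V^*(s)\mathbf 1\{s\ne0\}$ and start from $\theta_0=0$.

Since $r_t\phi(s_t)=0$, we have $V_t=0$ forever. As $\eta\to0$ we have $V^*(s)/V^*(0)\to\gamma^s$, so
$$\frac{\|V_t-V^*\|_\mu^2}{\|\phi-V^*\|_\mu^2}=\sum_s\frac{V^*(s)^2}{V^*(0)^2}\longrightarrow\frac{1-\gamma^{2n}}{1-\gamma^2}.$$
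Thus no bound on the squared error can have a factor below $1/(1-\gamma^2)$, whatever the step sizes.

## 3 Sampled TD with homogeneous and standard networks

We use a weighted form of Euler's identity, as in the quasi-homogeneous models of Kunin et al. (2023). Write $\|x\|_\Lambda^2=x^\top\Lambda x$.

**Definition 1 (Homogeneous of order $L$).** Let $0\preceq\Lambda\preceq I$ be symmetric, $L\ge2$ and $K\ge1$. The approximator $V$ is *$\Lambda$-homogeneous of order $L$* if the following hold for every state $s$.

- **(H1)** $\langle\Lambda\theta,\nabla V_\theta(s)\rangle=V_\theta(s)$ for all $\theta$.
- **(H2)** For every $\rho\ge1$, on the ball $\|\theta\|\le\rho$ the map $\theta\mapsto V_\theta(s)$ is $K\rho^{L-1}$-Lipschitz and $\|\nabla V_\theta(s)\|\le K\rho^{L-1}$.

It is *fully homogeneous* if in addition $\Lambda\succ0$.

**Definition 2 (Baselines).** For $z\in\mathbb R^d$ let $U^z_\theta(s)=\langle\Lambda z,\nabla V_\theta(s)\rangle$. If $U^z_\theta$ does not depend on $\theta$, we call $u=U^z$ a *linear baseline*.

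Zero is always a linear baseline. With a skip connection $\Phi\theta_1$, so is every function in the span of $\Phi$. Evaluating at $\theta=0$ shows that $|u|\le K\|z\|$.

**Definition 3 (Standard network).** A *standard network* of depth $L\ge2$ has the form
$$V_\theta(s)=w^\top\phi(s)+y_L,\qquad y_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(y_l),\qquad h_0=\chi(s).$$
The inputs $\phi,\chi$ are bounded, the widths are arbitrary, and all of $w,W_l,b_l$ are trained. The activation $\sigma$ is Lipschitz, and both $\sigma'(y)$ and $y\sigma'(y)-\sigma(y)$ are bounded.

**Remark 1.** This includes ReLU, leaky ReLU, GELU, SiLU, ELU, softplus, sigmoid and tanh. Every standard network is $\Lambda$-homogeneous of order $L$, with $\Lambda$ the projection onto $(w,W_L,b_L)$. With ReLU, leaky ReLU or linear activations it is fully homogeneous, biases included. See Appendix E.

We begin with the ODE, where the optimal factor is easiest to see.

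**Proposition 1.** *Let $\mathcal S$ be finite and let (H1) hold for some symmetric $\Lambda\succeq0$. Every absolutely continuous solution of (2) on $[0,T]$ satisfies, for all $z$,*
$$\frac{1-\gamma^2}{T}\int_0^T\|V_\theta-V^*\|_\mu^2\,dt\le\frac1T\int_0^T\|U^z_\theta-V^*\|_\mu^2\,dt+\frac{\|\theta_0-z\|_\Lambda^2}{T}.$$

*Proof.* For all real $e,e',d$,
$$2(e-d)(e-\gamma e')=e^2-\gamma^2e'^2-d^2+(e-d-\gamma e')^2.\tag{4}$$
Take $e=(V_\theta-V^*)(s)$, $e'=(V_\theta-V^*)(s')$ and $d=(U_\theta^z-V^*)(s)$. By (H1), the Bellman equation and stationarity,
$$\tfrac{d}{dt}\|\theta-z\|_\Lambda^2=-2\,\mathbb E[(e-d)(e-\gamma e')]\le\mathbb E\,d^2-(1-\gamma^2)\,\mathbb E\,e^2.$$
Integrating gives the claim. ∎

Our first theorem carries this over to the sampled algorithm.

**Theorem 1.** *Let $V$ be fully homogeneous of order $L$, or a standard network of depth $L$. There is $a_0<1$, depending only on $L$ and equal to $1-1/L$ in the first case, with the following property. Let $\alpha_t=(t+t_0)^{-a}$, where $a_0<a<1$ and $t_0$ is large enough in terms of $a,\gamma,V,\theta_0$. Then in every MRP with a mixing time, for every linear baseline $u$, the iterates (1) satisfy almost surely*
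$$\limsup_{n\to\infty}\frac1{\tau_n}\sum_{t<n}\alpha_t\|V_t-V^*\|_\mu^2\le\frac{\|u-V^*\|_\mu^2}{1-\gamma^2},\tag{5}$$
$$\limsup_{n\to\infty}\frac1{\tau_n}\sum_{t<n}\alpha_t\|V_t-u\|_\mu^2\le\frac{\|(I-\gamma P)(V^*-u)\|_\mu^2}{(1-\gamma)^2}.\tag{6}$$
*If $V$ is fully homogeneous and $V^*$ is itself a linear baseline, then $\|V_t-V^*\|_\mu\to0$ almost surely.*

The proof is in Appendix B. Along a trajectory, the next state of one update is the current state of the following update. The terms $e^2-\gamma^2e'^2$ in (4) therefore telescope, provided that each update changes the values only slightly. A similar telescoping argument bounds the parameters on every trajectory, and this keeps the updates small.

**Remark 2.** Inequality (6) implies the first bound of (3) for the sampled iterates. Inequality (5) implies the second with $1/\sqrt{1-\gamma^2}$ in place of $2/(1-\gamma)$. At $\gamma=0.99$ the factor drops from $200$ to about $7.1$, and Section 2.3 shows that it is optimal. By convexity, (5) also bounds the limsup of the error of the averaged function $\tau_n^{-1}\sum_{t<n}\alpha_tV_t$.

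## 4 The interaction between depth and step size

We now turn to finite samples. In this section $V$ is fully homogeneous of order $L$, and $c\in(0,1]$ and $C$ depend only on $\gamma,K,L,\lambda_{\min}(\Lambda)$ and $\|\theta_0\|$. Call the step sizes *regular* if
$$1\ge\alpha_t\ge\alpha_{t+1}\ge\big(1-\tfrac1{8H}\big)\alpha_t>0.$$
Stability requires no assumption on how the states are generated.

**Proposition 2.** *Suppose that the step sizes are regular and $\alpha_t(1+\tau_t)^{L-1}\le c$ for $t<n$. Then for every sequence of states,*
$$\|\theta_n\|^2+\sum_{t<n}\alpha_tV_t(s_t)^2\le C(1+\tau_n).$$

For the error bound we average with the weights $p_t=\frac{2(T-t)}{T(T+1)}$, $0\le t<T$, which sum to one.

**Theorem 2.** *Run (1) with a constant step size $\alpha\in(0,1]$.*

*(a) If $\alpha(1+\alpha T)^{L-1}\le c$, then in every MRP and for every $z$,*
$$\sum_{t<T}p_t\,\mathbb E\big[(V_t-V^*)(s_t)^2\big]\le\frac1{1-\gamma^2}\sum_{t<T}p_t\,\mathbb E\big[(U^z_{\theta_t}-V^*)(s_t)^2\big]+\frac{C(1+\|z\|^2)}{\alpha T}.$$

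*(b) Let $k=t_{\rm mix}\lceil(L+1)\log_2(1+T)\rceil$. If $k\alpha(1+\alpha T)^{L-1}\le c$, then for every linear baseline $u=U^z$,*
$$\sum_{t<T}p_t\,\mathbb E\|V_t-V^*\|_\mu^2\le\frac{\|u-V^*\|_\mu^2}{1-\gamma^2}+\frac{C(1+\|z\|^2)}{\alpha T}.$$

Part (a) needs neither mixing nor a skip connection. Taking $z$ in the last layer shows that TD competes with every fixed linear readout of the features that it learns.

For $T\ge k$, the step size $\alpha=c\,2^{1-L}(kT^{L-1})^{-1/L}$ is admissible in (b). This gives the following rate.

**Corollary 1.** *With this step size, let $\hat V$ be either $\sum_tp_tV_t$ or an iterate drawn independently from $p$. Then*
$$\mathbb E\|\hat V-V^*\|_\mu^2\le\frac{\|u-V^*\|_\mu^2}{1-\gamma^2}+C(1+\|z\|^2)\Big(\frac{t_{\rm mix}\log(1+T)}{T}\Big)^{1/L}.$$

The proofs are in Appendices A and C. To see where the exponent comes from, put $\tau=\alpha T$. Bounding the gradients through Proposition 2 gives an error of order $1/\tau+\alpha\tau^{L-1}$, and hence only $T^{-1/(L+1)}$. However, the term $\|\theta_n-z\|_\Lambda^2$, which a regret analysis usually discards, is large whenever the gradients are. Averaging the regret inequality over all horizons $n\le T$ lets this term absorb the discretization error. That averaging produces the weights $p_t$.

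## 5 A divergent example

Both the step-size condition and the rate are forced, already by the width-one network
$$V_\theta(s)=w\,\phi(s)+\omega_L\cdots\omega_1\,\chi(s),\qquad \theta_0=(0,1,\dots,1),\qquad \phi,\chi\in[0,1].\tag{7}$$
It is fully homogeneous of order $L$, with $K=L+1$ and $\Lambda=\mathrm{diag}(1,\frac1L,\dots,\frac1L)$.

**Theorem 3.** *Fix an integer $L\ge2$ and $\gamma\in[0,1)$, and let $T$ be large enough in terms of $L$ and $\gamma$. For every $\alpha\in(0,1]$ there are a finite, irreducible, aperiodic MRP with $t_{\rm mix}=1$, inputs $\phi,\chi$, and a linear baseline $u=U^z$ with $\|z\|\le1$, such that for $s_0\sim\mu$,*
$$\sum_{t<T}p_t\,\mathbb E\|V_t-V^*\|_\mu^2-\frac{\|u-V^*\|_\mu^2}{1-\gamma^2}\ \ge\ \begin{cases}T^{-1/L}/768,&\alpha<32\,T^{-(L-1)/L},\\[2pt] 2^{2^{T/10}},&\alpha\ge32\,T^{-(L-1)/L}.\end{cases}$$
*The same holds with $(V_t-V^*)(s_t)^2$ in place of $\|V_t-V^*\|_\mu^2$.*

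The construction is in Appendix D. A sequence of ever smaller inputs inflates the weights while the predictions stay bounded. An input of ordinary size then makes the update unstable.

In the fast-mixing chain this sequence is a rare event that dominates the expectation. In a chain that runs through it deterministically, the blow-up is certain. Theorem 3 matches Theorem 2(a) up to constants and Theorem 2(b) up to a logarithmic factor.

## 6 Related work

### 6.1 Connections to work on homogeneous and residual networks

The closest work is Brandfonbrener & Bruna (2020). From it we take the idea of tracking the distance to a baseline parameter through Euler's identity. Shamir (2018) showed, for supervised learning under boundedness and Lipschitz assumptions, that SGD with a skip connection to the output competes with linear predictors. Comparators built from the current gradients appear in Balduzzi et al. (2017) and Ji & Telgarsky (2020). The condition on $\sigma$ in Definition 3 is the near-homogeneity condition of Cai et al. (2024).

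### 6.2 Connections to work on linear TD

Telescoping along the trajectory, and the factor $1/(1-\gamma^2)$ that it yields, go back to the worst-case analysis of linear TD by Schapire & Warmuth (1996); see also Li (2008). Bhandari et al. (2018) proved a curvature-free $\tilde O(T^{-1/2})$ rate for projected linear TD, and we use their device of conditioning one mixing time in the past. Lee & Orabona (2025) removed the projection. Those two papers measure error to the TD fixed point. Corollary 1 has the same exponent for the excess error of one-hidden-layer ReLU networks.

### 6.3 Connections to work on wide networks and feature learning

Cai et al. (2019), Xu & Gu (2020), Agazzi & Lu (2022), Cayci et al. (2023), Tian et al. (2023) and Ke et al. (2024) analyze neural TD using large width or large output scale, often with a projection. They reach small error on richer classes of value functions, so their conclusions are not comparable to ours. Zhang et al. (2020) and Settai et al. (2026) work in mean-field regimes. Li et al. (2026) track finite-width two-layer critics on a constructed family of MDPs. We know of no earlier error guarantee for unmodified sampled TD that holds at every depth, width and initialization in non-reversible environments.

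## 7 Discussion

With suitable step sizes and a skip connection, sampled TD with a deep network has the same worst-case approximation factor as linear TD. For homogeneous networks, depth costs exactly the exponent $1/L$ in the rate.

Several questions are not settled here. Outside the realizable case our bounds concern averages, and we make no claim about the last iterate. The threshold $a_0$ for non-homogeneous activations is crude. The constants in Section 4 depend on the width through $K$ and $\|\theta_0\|$, and we have not optimized their dependence on $\gamma$. Finally, Theorem 3 concerns expected error, so faster rates with high probability may be possible in fast-mixing chains.

## References

- A. Agazzi, J. Lu (2022). Temporal-difference learning with nonlinear function approximation: lazy training and mean field regimes. arXiv:1905.10917.
- D. Balduzzi, B. McWilliams, T. Butler-Yeoman (2017). Neural Taylor approximations. arXiv:1611.02345.
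- J. Bhandari, D. Russo, R. Singal (2018). A finite time analysis of temporal difference learning with linear function approximation. COLT.
- D. Brandfonbrener, J. Bruna (2020). Geometric insights into the convergence of nonlinear TD learning. ICLR. arXiv:1905.12185.
- Q. Cai, Z. Yang, J. D. Lee, Z. Wang (2019). Neural temporal-difference and Q-learning provably converge to global optima. arXiv:1905.10027.
- Y. Cai, J. Wu, S. Mei, M. Lindsey, P. Bartlett (2024). Large stepsize gradient descent for non-homogeneous two-layer networks. NeurIPS.
- S. Cayci, S. Satpathi, N. He, R. Srikant (2023). Sample complexity and overparameterization bounds for temporal difference learning with neural network approximation. arXiv:2103.01391.
- M. Hutzenthaler, A. Jentzen, P. Kloeden (2011). Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. Proc. R. Soc. A.
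- Z. Ji, M. Telgarsky (2020). Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR.
- Z. Ke, Z. Wen, J. Zhang (2024). An improved finite-time analysis of temporal difference learning with deep neural networks. arXiv:2405.04017.
- D. Kunin, A. Yamamura, C. Ma, S. Ganguli (2023). The asymmetric maximum margin bias of quasi-homogeneous neural networks. ICLR.
- W.-C. Lee, F. Orabona (2025). A robust $\tilde O(1/\sqrt T)$ rate for unprojected TD learning with linear function approximation. arXiv:2506.01052.
- L. Li (2008). A worst-case comparison between temporal difference and residual gradient with linear function approximation. ICML.
- S. Li, D. Zhang, D. Zou, W. Zhang (2026). On the feature evolution of temporal difference learning. arXiv:2611.04158.
- H. Robbins, D. Siegmund (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*.
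- R. Schapire, M. Warmuth (1996). On the worst-case analysis of temporal-difference learning algorithms. Machine Learning 22.
- H. Settai, T. Kozuno, S. Ito (2026). On the convergence of semi-gradient TD: a mean field perspective. arXiv:2610.20014.
- O. Shamir (2018). Are ResNets provably better than linear predictors? NeurIPS.
- H. Tian, I. Paschalidis, A. Olshevsky (2023). On the performance of temporal difference learning with neural networks. arXiv:2312.05397.
- J. Tsitsiklis, B. Van Roy (1997). An analysis of temporal-difference learning with function approximation. IEEE Trans. Automatic Control 42.
- J. Tsitsiklis, B. Van Roy (1999). Optimal stopping of Markov processes. IEEE Trans. Automatic Control 44.
- P. Xu, Q. Gu (2020). A finite-time analysis of Q-learning with neural network function approximation. ICML.
- Y. Zhang, Q. Cai, Z. Yang, Y. Chen, Z. Wang (2020). Can temporal-difference and Q-learning learn representation? A mean-field theory. arXiv:2006.04761.

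## A Estimates along a trajectory

Let $V$ be $\Lambda$-homogeneous of order $L$. Let $\mathcal F_t=\sigma(s_0,\dots,s_t)$, so that $\theta_t$ is $\mathcal F_t$-measurable. Define
$$v_t=V_t(s_t),\quad q_t=1+v_t^2+v_{t+1}^2,\quad\rho_t=1+\|\theta_t\|,\quad\varepsilon_t=\alpha_tK^2(2\rho_t)^{2L-2},\quad\bar\varepsilon=\frac1{120H}.$$
Note that $\alpha_t\le\varepsilon_t$. The constant $C$ may change from line to line.

### A.1 One update

**Lemma 1.** *If $\varepsilon_t\le1/3$, then:*

*(a) $\|\theta_{t+1}-\theta_t\|\le3\varepsilon_t\rho_t$ and $\|\theta_{t+1}-\theta_t\|^2\le\alpha_t\varepsilon_t\delta_t^2$;*

*(b) $\|V_{t+1}-V_t\|_\infty\le\varepsilon_t|\delta_t|$ and $\delta_t^2\le7q_t$;*

*(c) $\alpha_t\|V_j\|_\infty^2\le\varepsilon_t\|\theta_j\|_\Lambda^2$ for $j\in\{t,t+1\}$.*

*Proof.* By (H1) and $\Lambda\preceq I$, we have $|V_\theta(s)|\le\|\theta\|_\Lambda\|\nabla V_\theta(s)\|$. Hence $|\delta_t|\le3K\rho_t^L$. Together with $\|\theta_{t+1}-\theta_t\|\le\alpha_t|\delta_t|K\rho_t^{L-1}$, this gives (a).

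Both $\theta_t$ and $\theta_{t+1}$ therefore lie in the ball of radius $2\rho_t$. Applying (H2) there gives (c) and the first part of (b). Finally $|\delta_t|\le1+|v_t|+|v_{t+1}|+|\delta_t|/3$, so $\delta_t^2\le\frac{27}4q_t$. ∎

Fix $z$ and set
$$D_t=\|\theta_t-z\|_\Lambda^2,\quad e_t=v_t-V^*(s_t),\quad d_t=(U^z_{\theta_t}-V^*)(s_t),\quad\xi_t=r_t+\gamma V^*(s_{t+1})-V^*(s_t).$$
By the Bellman equation, $\mathbb E[\xi_t|\mathcal F_t]=0$.

**Lemma 2.** *If $\varepsilon_t\le1/3$, then*
$$D_{t+1}-D_t\le\alpha_t\big[d_t^2-e_t^2+\gamma^2e_{t+1}^2+2(e_t-d_t)\xi_t+23H^2\varepsilon_tq_t\big].\tag{8}$$
*If moreover $u=U^z$ is a linear baseline, then with $x_t=v_t-u(s_t)$ and $r_t^u=r_t+\gamma u(s_{t+1})-u(s_t)$,*
$$D_{t+1}-D_t\le\alpha_t\big[2x_tr_t^u-(2-\gamma)x_t^2+\gamma x_{t+1}^2+\varepsilon_t(x_t^2+14q_t)\big].\tag{9}$$

*Proof.* By (H1) and Lemma 1(a),
$$D_{t+1}-D_t\le\alpha_t[2(e_t-d_t)\delta_t+\varepsilon_t\delta_t^2].$$
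Let $\Delta=V_t(s_{t+1})-v_{t+1}$, so that $|\Delta|\le\varepsilon_t|\delta_t|$.

For (8), write $\delta_t=\xi_t-(e_t-\gamma e')$ with $e'=e_{t+1}+\Delta$, and apply (4). We have $e'^2\le e_{t+1}^2+\varepsilon_t(e_{t+1}^2+2\delta_t^2)$. The total remainder is at most $\varepsilon_t(e_{t+1}^2+3\delta_t^2)\le23H^2\varepsilon_tq_t$.

For (9), note that $e_t-d_t=x_t$ and $\delta_t=r_t^u-x_t+\gamma(x_{t+1}+\Delta)$. Now use $2x_tx_{t+1}\le x_t^2+x_{t+1}^2$ and $2|x_t\Delta|\le\varepsilon_t(x_t^2+\delta_t^2)$. ∎

### A.2 A Lyapunov function and the proof of Proposition 2

Define
$$\Psi_t=1+\|\theta_t\|_\Lambda^2-\tfrac{1+\gamma}2\,\alpha_tv_t^2.$$

**Lemma 3.** *Suppose that the step sizes are regular, $n\ge1$, and $\varepsilon_t\le\bar\varepsilon$ for $t<n$. Then, with $C$ depending only on $\gamma$ and $\|\theta_0\|$,*
$$1+\tfrac12\|\theta_t\|_\Lambda^2\le\Psi_t\le1+\|\theta_t\|_\Lambda^2\qquad(t\le n),\tag{10}$$
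$$\Psi_n+\sum_{t<n}\alpha_tq_t\le C(1+\tau_n),\tag{11}$$
$$\sum_{t<n}\alpha_t\Psi_tq_t\le C\Big(1+\sum_{t<n}\alpha_t\Psi_t\Big).\tag{12}$$

*Proof.* Lemma 1(c) gives (10), using $\alpha_n\le\alpha_{n-1}$ when $t=n$.

Let $\kappa=1/(8H)=15\bar\varepsilon$. Take $z=0$ in (9) and use $2v_tr_t\le H+(1-\gamma)v_t^2$. This gives
$$\|\theta_{t+1}\|_\Lambda^2-\|\theta_t\|_\Lambda^2\le\alpha_t[H-v_t^2+\gamma v_{t+1}^2+\kappa q_t].$$
Since $\frac{1+\gamma}2=1-4\kappa=\gamma+4\kappa$ and $\alpha_{t+1}\ge(1-\kappa)\alpha_t$,
$$\Psi_{t+1}-\Psi_t\le\alpha_t[H+\kappa q_t-4\kappa v_t^2-3\kappa v_{t+1}^2]\le\alpha_t[2H-2\kappa q_t].$$
Summing gives (11).

The last display also gives $\Psi_{t+1}\le2\Psi_t$, since $2H\alpha_t\le1\le\Psi_t$. Multiplying the display by $\Psi_t+\Psi_{t+1}$ yields
$$2\kappa\alpha_t\Psi_tq_t\le\Psi_t^2-\Psi_{t+1}^2+6H\alpha_t\Psi_t.$$
Summing gives (12). ∎

**Lemma 4.** *Let $V$ be fully homogeneous of order $L$, or a standard network of depth $L$. There are $N\ge1$, depending only on $L$, and $C_0$ with the following property. If the step sizes are regular and $C_0\alpha_t(1+\tau_t)^N\le\bar\varepsilon$ for $t<n$, then on every sequence of states*
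$$\varepsilon_t\le C_0\alpha_t(1+\tau_t)^N\qquad(t\le n).$$
*In the fully homogeneous case $N=L-1$, the constant $C_0$ depends only on the quantities listed in Section 4, and for $n\ge1$,*
$$\varepsilon_t\le C\alpha_t\Psi_t^{L-1}\qquad(t\le n).\tag{13}$$

*Proof.* We use induction on $t$. The case $t=0$ holds for large $C_0$. Suppose that $\varepsilon_j\le\bar\varepsilon$ for all $j<t$. If $\Lambda\succ0$, then (10) gives $\rho_t^2\le4\Psi_t/\lambda_{\min}(\Lambda)$. This proves (13), and (11) completes the inductive step. For standard networks the inductive step is Lemma 6(c) in Appendix E. ∎

Proposition 2 follows from Lemma 4, (10) and (11).

### A.3 From the trajectory to the stationary norm

**Lemma 5.** *Let $f$ be bounded, $X_t=V_t-f$ and $x_t=X_t(s_t)$. For $k\ge1$ let $Y_t=X_t(s_{t+k})^2$. Then*
$$\|X_t\|_\mu^2\le\mathbb E[Y_t|\mathcal F_t]+2^{-\lfloor k/t_{\rm mix}\rfloor}\|X_t\|_\infty^2.\tag{14}$$
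*If $\varepsilon_j\le1/(6k)$ for $t\le j<t+k$, then*
$$Y_t\le x_{t+k}^2+\sum_{j=t}^{t+k-1}\varepsilon_j\,(x_{t+k}^2+14q_j).\tag{15}$$

*Proof.* The Markov property and the definition of $t_{\rm mix}$ give (14). By Lemma 1(b),
$$|X_t(s_{t+k})-x_{t+k}|\le\Delta:=\sum_{j=t}^{t+k-1}\varepsilon_j|\delta_j|.$$
We have $2|x_{t+k}|\Delta\le\sum_j\varepsilon_j(x_{t+k}^2+\delta_j^2)$, and Cauchy–Schwarz gives $\Delta^2\le\sum_j\varepsilon_j\delta_j^2$. Now use $\delta_j^2\le7q_j$. ∎

## B Proof of Theorem 1

Put $a_0=N/(N+1)\ge1/2$ and $\nu=a-(1-a)N>0$. Since $\tau_t\le(t+t_0)^{1-a}/(1-a)$, we have $\alpha_t(1+\tau_t)^N\le C(t+t_0)^{-\nu}$, with $C$ independent of $t_0\ge1$. For large $t_0$ the step sizes are regular and Lemma 4 applies for all $n$.

Fix such a $t_0$. From now on constants may depend on everything except time and the trajectory. We have $\tau_n\asymp n^{1-a}$. For any fixed bounded $f$, Lemmas 1(c), 3 and 4 give, on every trajectory,
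$$\varepsilon_t\le C(t+1)^{-\nu},\qquad\sum_{t<n}\alpha_tq_t\le C(1+\tau_n),\qquad\alpha_t\|V_t-f\|_\infty^2\le C\varepsilon_t(1+\tau_t).\tag{16}$$

We also need the following fact. For every bounded $h$, with $\mu h=\int h\,d\mu$,
$$\sum_t\alpha_t\big(h(s_t)-\mu h\big)\quad\text{converges almost surely.}\tag{17}$$
Indeed, $\hat h=\sum_{j\ge0}(P^jh-\mu h)$ is bounded, and
$$h(s_t)-\mu h=[\hat h(s_{t+1})-P\hat h(s_t)]+[\hat h(s_t)-\hat h(s_{t+1})].$$
The first bracket contributes an $L^2$-bounded martingale because $a>1/2$. The second contributes a convergent series by summation by parts.

### B.1 The bounds (5) and (6)

Let $R^u=(I-\gamma P)(V^*-u)$, so that $\mathbb E[r_t^u|\mathcal F_t]=R^u(s_t)$. We treat both bounds at once, with the following choices.

| Bound | $f$ | $g$ | $h$ | $\zeta_t$ |
|---|---|---|---|---|
| (5) | $V^*$ | $\gamma^2$ | $(u-V^*)^2$ | $2(v_t-u(s_t))\,\xi_t$ |
| (6) | $u$ | $\gamma$ | $H(R^u)^2$ | $2(v_t-u(s_t))(r_t^u-R^u(s_t))$ |

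Let $X_t=V_t-f$ and $x_t=X_t(s_t)$. In both cases Lemma 2 gives
$$D_{t+1}-D_t\le\alpha_t\big[h(s_t)-x_t^2+gx_{t+1}^2+\zeta_t+C\varepsilon_tq_t\big].$$
For (6) we used $2x_tR^u(s_t)\le h(s_t)+(1-\gamma)x_t^2$. Moreover $\mathbb E[\zeta_t|\mathcal F_t]=0$, and each of $\zeta_t^2,x_t^2,x_{t+1}^2$ is at most $Cq_t$. The right side of the bound to be proved is $\mu h/(1-g)$.

*Step 1: the error along the trajectory.* Summing over $t<n$,
$$(1-g)\sum_{t<n}\alpha_tx_t^2\le D_0+\sum_{t<n}\alpha_th(s_t)+\sum_{t<n}\alpha_t\zeta_t+\alpha_nx_n^2+C\sum_{t<n}\alpha_t\Big(\varepsilon_t+1-\frac{\alpha_{t+1}}{\alpha_t}\Big)q_t.$$
The last two terms are $o(\tau_n)$ by (16), since $\alpha_{t+1}/\alpha_t\to1$.

Grouping the indices by $2^i\le1+\tau_{t+1}<2^{i+1}$, (16) gives $\sum_t\alpha_tq_t/(1+\tau_{t+1})^2\le C$. The martingale $\sum_t\alpha_t\zeta_t/(1+\tau_{t+1})$ is therefore bounded in $L^2$. By Kronecker's lemma, $\sum_{t<n}\alpha_t\zeta_t=o(\tau_n)$ almost surely. With (17) we conclude that, almost surely,
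$$\limsup_n\frac1{\tau_n}\sum_{t<n}\alpha_tx_t^2\le\frac{\mu h}{1-g}.\tag{18}$$

*Step 2: the stationary norm.* For large $n$ let $k=\lceil\log^2n\rceil$ and $m=\lceil n^{(1-a)/3}\rceil$, and define $Y_t$ as in Lemma 5. For $m\le t\le j\le t+k$ we have $\varepsilon_j\le Cm^{-\nu}\le1/(6k)$ and $\alpha_t\le(1+k/m)\alpha_j$. By (15) and (16), uniformly over trajectories,
$$\sum_{t=m}^{n-1}\alpha_tY_t\le\Big(1+\frac km\Big)\sum_{t<n+k}\alpha_t\big(x_t^2+Ckm^{-\nu}q_t\big)\le\sum_{t<n+k}\alpha_tx_t^2+o(\tau_n)\le C\tau_n.$$

Let $M_n=\sum_{t=m}^{n-1}\alpha_t(\mathbb E[Y_t|\mathcal F_t]-Y_t)$. Terms whose indices differ by at least $k$ are orthogonal. Also $\alpha_tY_t\le Cm^{-\nu}\tau_n$ by (16). Hence
$$\mathbb EM_n^2\le2k\sum_{t=m}^{n-1}\alpha_t^2\,\mathbb EY_t^2\le Ckm^{-\nu}\tau_n^2.$$
Take $n_i=i^J$ for an integer $J\ge6/(\nu(1-a))$. Then $\sum_i\mathbb E(M_{n_i}/\tau_{n_i})^2<\infty$, so $M_{n_i}=o(\tau_{n_i})$ almost surely.

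By (16), the terms $\alpha_t\|X_t\|_\mu^2$ with $t<m$ sum to at most $Cm^2=o(\tau_n)$. The mixing errors in (14), weighted by $\alpha_t$, sum to at most $Cn^22^{-\lfloor k/t_{\rm mix}\rfloor}=o(1)$. Thus
$$\sum_{t<n}\alpha_t\|X_t\|_\mu^2\le\sum_{t<n+k}\alpha_tx_t^2+M_n+o(\tau_n).$$
Since $\tau_{n+k}/\tau_n\to1$, (18) proves the claim along $(n_i)$. The left side is nondecreasing in $n$ and $\tau_{n_{i+1}}/\tau_{n_i}\to1$, so the claim holds along all $n$.

### B.2 Convergence when $V^*$ is a baseline

Let $\Lambda\succ0$ and $U^z=V^*$. Then $d_t=0$ and $e_t=\langle\Lambda(\theta_t-z),\nabla V_{\theta_t}(s_t)\rangle$, so $\alpha_te_t^2\le\varepsilon_tD_t$. Therefore
$$G_t:=1+D_t-\tfrac{1+\gamma^2}2\alpha_te_t^2\ge1+\tfrac12D_t.$$
Use $q_t\le C(1+e_t^2+e_{t+1}^2)$ in (8). Since $\varepsilon_t\to0$ uniformly and $\alpha_{t+1}/\alpha_t\to1$, after a deterministic time we have
$$\mathbb E[G_{t+1}|\mathcal F_t]\le G_t-\tfrac{1-\gamma^2}4\alpha_te_t^2+C\alpha_t\varepsilon_t.$$
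By (10), (11) and (13), the last term is at most $\beta_tG_t$, where $\beta_t=C\alpha_t^2(1+\tau_t)^{L-2}=O(t^{L-2-aL})$. This sequence is summable because $aL>L-1$.

The theorem of Robbins & Siegmund (1971) says that if nonnegative adapted sequences satisfy $\mathbb E[G_{t+1}|\mathcal F_t]\le(1+\beta_t)G_t-y_t$ and $\sum\beta_t<\infty$, then almost surely $G_t$ converges and $\sum y_t<\infty$. So almost surely $\theta_t$ is bounded and $\sum_t\alpha_te_t^2<\infty$.

Fix such a trajectory on which (17) also holds for every $h_\vartheta=(V_\vartheta-V^*)^2$ with $\vartheta\in\mathbb Q^d$. Constants may now depend on this trajectory. We have $\|\theta_{t+1}-\theta_t\|\le C\alpha_t$, and $\vartheta\mapsto h_\vartheta$ is Lipschitz in the supremum norm on bounded sets.

Let $\theta_{t_i}\to\bar\theta$ be any convergent subsequence. Take $\eta\in(0,1)$ and a rational $\vartheta$ within $\eta$ of $\bar\theta$. Let $I_i$ be the shortest interval starting at $t_i$ with $\sum_{I_i}\alpha_t\ge\eta$. For large $i$,
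$$\sum_{t\in I_i}\alpha_te_t^2\ge\sum_{t\in I_i}\alpha_t\big(h_\vartheta(s_t)-C\eta\big).$$
Letting $i\to\infty$ gives $0\ge\eta(\mu h_\vartheta-C\eta)$. Hence $\mu h_{\bar\theta}\le C\eta$ for every $\eta$, so $\mu h_{\bar\theta}=0$. This holds at every limit point, and therefore $\|V_t-V^*\|_\mu\to0$. ∎

## C Proof of Theorem 2

Here constants depend only on the quantities listed in Section 4. In case (a) set $k=0$. Put $\tau=\alpha T$ and $\eta=\alpha(1+\tau)^{L-1}$, so that $(k+1)\eta\le2c$ and $\alpha k\le1$. For the analysis, continue the algorithm to time $T+k$.

For $t\le T+k$ we have $1+\tau_t\le2(1+\tau)$. If $c$ is small, Lemma 4, (11) and (13) give, on every trajectory and for all such $t$,
$$\varepsilon_t\le C\eta\le\min\Big(\bar\varepsilon,\frac1{6(k+1)}\Big),\qquad\varepsilon_t\le\frac{C\eta\,\Psi_t}{1+\tau}.\tag{19}$$
In particular, all random variables below are bounded.

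*Step 1: the discretization error.* Let $\bar\Psi=\frac1T\sum_{n=1}^T\Psi_{n+k}\ge1$. By (11), $\Psi_t\le C$ for $t\le k$, so $\alpha\sum_{t<T+k}\Psi_t\le C+\tau\bar\Psi$. Now (12) and (19) give
$$Z:=\alpha\sum_{t<T+k}\varepsilon_tq_t\le\frac{C\eta(1+\tau\bar\Psi)}{1+\tau}\le C\eta\bar\Psi.\tag{20}$$

*Step 2: one horizon.* Fix $1\le n\le T$. Sum (8) over $t<n+k$ and take expectations. The terms containing $\xi_t$ vanish, since $e_t-d_t$ is $\mathcal F_t$-measurable. At $j=n+k$, Lemma 1(c) and (10) give
$$\alpha e_j^2\le C\eta\Psi_j,\qquad D_j\ge\tfrac12\|\theta_j\|_\Lambda^2-\|z\|^2\ge\tfrac12\Psi_j-\tfrac12-\|z\|^2.$$
For small $c$ we obtain, using (20),
$$(1-\gamma^2)\alpha\sum_{t<n+k}\mathbb Ee_t^2+\tfrac14\mathbb E\Psi_{n+k}\le\alpha\sum_{t<n+k}\mathbb Ed_t^2+C(1+\|z\|^2)+C\eta\,\mathbb E\bar\Psi.\tag{21}$$

*Step 3: part (a).* Average (21) over $n=1,\dots,T$. The left side then contains $\frac14\mathbb E\bar\Psi$, which dominates $C\eta\,\mathbb E\bar\Psi$ for small $c$. For any sequence $(y_t)$,
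$$\frac1T\sum_{n=1}^T\sum_{t<n}y_t=\frac{T+1}2\sum_{t<T}p_ty_t.$$
Dividing by $(1-\gamma^2)\alpha(T+1)/2$ proves (a).

*Step 4: part (b).* By Lemma 1(a) and (19), for $t<T$ and $t\le j<t+k$ we have
$$\rho_{t+k}\ge\big(1-\tfrac1{2k}\big)^k\rho_j\ge\tfrac12\rho_j.$$
Hence $\varepsilon_j\le4^{L-1}\varepsilon_{t+k}$. Also $e_{t+k}^2\le Cq_{t+k}$ and $\|V_t-V^*\|_\infty^2\le C(1+\tau)^L$. Lemma 5 with $f=V^*$ therefore gives
$$\alpha\sum_{t<n}\mathbb E\|V_t-V^*\|_\mu^2\le\alpha\sum_{t<n+k}\mathbb Ee_t^2+Ck\,\mathbb EZ+\frac{C\tau(1+\tau)^L}{(1+T)^{L+1}}.$$
The last term is at most $C$.

Next, $d_t=(u-V^*)(s_t)$, $|u-V^*|\le K\|z\|+H$, and $\sum_t2^{-\lfloor t/t_{\rm mix}\rfloor}=2t_{\rm mix}\le2k$. So
$$\alpha\sum_{t<n+k}\mathbb Ed_t^2\le\alpha n\|u-V^*\|_\mu^2+3\alpha k(K\|z\|+H)^2.$$
Inserting these two estimates and (20) into (21),
$$(1-\gamma^2)\alpha\sum_{t<n}\mathbb E\|V_t-V^*\|_\mu^2+\tfrac14\mathbb E\Psi_{n+k}\le\alpha n\|u-V^*\|_\mu^2+C(1+\|z\|^2)+Ck\eta\,\mathbb E\bar\Psi.$$
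Since $k\eta\le c$, averaging as in Step 3 proves (b). ∎

## D The divergence construction

*Proof of Theorem 3.* Use the states $0,1,\dots,J$. From $0$, stay with probability $1/2$ and move to each $j\ge1$ with probability $1/(2J)$. From $j\ge1$, return to $0$. Then $\mu(0)=2/3$ and $\mu(j)=1/(3J)$. Every state moves to $0$ with probability at least $1/2$, so we may take $t_{\rm mix}=1$.

For $y\in(0,1]$ let $F(s)=y\mathbf 1\{s\ne0\}$ and $r(s,s')=F(s)-\gamma F(s')$. Then $V^*=F$. Set $\phi(0)=\chi(0)=0$. No update occurs at state $0$, and at $j\ge1$ we have $\delta_t=y-V_t(j)$.

*Small steps.* Suppose that $\alpha T<32T^{1/L}$. Take $J=1$, $\chi=0$, $\phi(1)=y$ and $y^2=T^{-1/L}/64$. Then $u=\phi=V^*$ is a linear baseline with $\|z\|=1$.

Each visit to state $1$ multiplies $1-w$ by $1-\alpha y^2$. Hence $1-w_t\ge1-\alpha y^2T\ge1/2$ for $t\le T$. Both expected errors are thus at least $y^2/12=T^{-1/L}/768$ at every such time.

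*Large steps.* Suppose that $\alpha^LT^{L-1}\ge32^L$. Take $y=1$, $\phi=0$, $u=0$, $J=\lceil L\log_2T\rceil+3$ and $\chi(j)=2^{1-j}$. By symmetry the weights $\omega_i$ keep a common value $\omega$. A visit to $j$ changes it to
$$\omega^+=\omega+\alpha\chi(j)\,\omega^{L-1}\big(1-\chi(j)\omega^L\big).$$
Let $m=\lfloor T/8\rfloor$, so that $m\ge T/12$ for $T\ge24$. We describe one path $0,j_1,0,j_2,\dots$, in two phases.

On the first $m$ visits, choose $j$ so that $x=\chi(j)\omega^L\in(\frac14,\frac12]$. This is possible whenever $\omega\ge1$ and $\omega^2\le T$. Then $\omega^+=\omega+\alpha x(1-x)/\omega$, so $\omega^2$ increases by an amount in $[3\alpha/8,\alpha]$. The choice therefore remains possible throughout this phase, and at its end $\omega^2\ge\alpha T/32$. Consequently
$$M:=\alpha|\omega|^{2L-2}\ge\alpha^LT^{L-1}/32^{L-1}\ge16.$$

On the next $m+1$ visits choose $j=1$. Whenever $M\ge16$ we have $|\omega|^L\ge4$, so $|1-\omega^L|\ge|\omega|^L/2$. It follows that
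$$|\omega^+|\ge|\omega|(M/2-1)\ge|\omega|M/4,\qquad M^+\ge M(M/4)^2\ge M^2.$$
At time $t=4m+1<T$ the path is at state $1$, and
$$(V_t(1)-1)^2\ge\omega^{2L}/4\ge M/4\ge16^{2^m}/4.$$

The path has probability at least $\frac23(2J)^{-T}$. Also $p_t\ge T^{-2}$ and $\mu(1)=1/(3J)$. Both weighted expected errors are therefore at least
$$\frac{16^{2^m}}{18\,J\,T^2\,(2J)^T}.$$
For large $T$ this exceeds $2^{2^{T/10}}+1/(1-\gamma^2)$. Since $\|u-V^*\|_\mu\le1$, the theorem follows. ∎

Playing a doubly exponential blow-up against the probability of a rare path is an idea of Hutzenthaler et al. (2011).

## E Standard networks satisfy the assumptions

Group the parameters as $\theta^l=(W_l,b_l)$ for $l<L$ and $\theta^L=(W_L,b_L,w)$. Write $\theta^{>l}=(\theta^{l+1},\dots,\theta^L)$.

**Lemma 6.** *Let $V$ be a standard network of depth $L$.*

*(a) $V$ is $\Lambda$-homogeneous of order $L$, with $\Lambda$ the projection onto $\theta^L$.*

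*(b) If $y\sigma'(y)=\sigma(y)$ for all $y$, then $V$ is fully homogeneous with $\lambda_{\min}(\Lambda)=1/L$.*

*(c) There are $N\ge1$, depending only on $L$, and $C_0$, depending only on $V,\gamma,\theta_0$, with the following property. For regular step sizes, if $\varepsilon_t\le\bar\varepsilon$ for all $t<n$, then $\varepsilon_n\le C_0\alpha_n(1+\tau_n)^N$.*

*Proof.* Backpropagation computes $g_L=1$ and $g_l=\sigma'(y_l)\odot W_{l+1}^\top g_{l+1}$. It returns $\nabla_{W_l}V=g_lh_{l-1}^\top$, $\nabla_{b_l}V=g_l$ and $\nabla_wV=\phi$.

(a) On the ball of radius $\rho\ge1$, induction over the layers shows that $\|h_l\|\le C\rho^l$, that $\|g_l\|\le C\rho^{L-l}$, and that $y_l$ is $C\rho^{l-1}$-Lipschitz in $\theta$. This gives (H2). Property (H1) holds because $V$ is linear in $\theta^L$.

(b) Put $A_l=\langle g_l,y_l\rangle=\langle W_l,\nabla_{W_l}V\rangle+\langle b_l,\nabla_{b_l}V\rangle$. Then $A_L=y_L$ and
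$$A_l=A_{l+1}-\langle g_{l+1},b_{l+1}\rangle+\big\langle W_{l+1}^\top g_{l+1},\,\sigma'(y_l)\odot y_l-\sigma(y_l)\big\rangle.\tag{22}$$
Under the hypothesis the last term vanishes, so for every $l$,
$$\langle W_l,\nabla_{W_l}V\rangle+\sum_{j\ge l}\langle b_j,\nabla_{b_j}V\rangle=y_L.$$
Averaging over $l$ gives (H1) for the diagonal $\Lambda$ with entries $1/L$ on $W_l$, $l/L$ on $b_l$, and $1$ on $w$.

(c) We have $\|g_j\|\le C\prod_{i>j}\|W_i\|$ and $|V-y_L|\le C\|w\|$. For $l<L$, iterating (22) therefore gives
$$|\langle\theta^l,\nabla_{\theta^l}V\rangle|=|A_l|\le|V|+C(1+\|\theta^{>l}\|)^L.$$
By Lemma 1, for $t<n$,
$$\|\theta^l_{t+1}\|^2-\|\theta^l_t\|^2\le C\alpha_tq_t\,(1+\|\theta_t^{>l}\|)^L.$$
Lemma 3, applied with the $\Lambda$ of part (a), bounds both $\sum_{t<n}\alpha_tq_t$ and $\max_{t\le n}\|\theta_t^L\|^2$ by $C(1+\tau_n)$. Downward induction on $l$ now gives
$$\max_{t\le n}\|\theta_t^l\|\le C(1+\tau_n)^{m_l},\qquad m_L=\tfrac12,\qquad m_l=\tfrac12(1+Lm_{l+1})\ge m_{l+1}.$$
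Hence $\rho_n\le C(1+\tau_n)^{m_1}$, and (c) holds with $N=(2L-2)m_1$. ∎
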